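# THE DETERMINISTIC COMPLEXITY OF SMOOTH STRONGLY QUASICONVEX MINIMIZATION AND A NEARLY OPTIMAL CONJUGATE GRADIENT TYPE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the worst-case cost of deterministic minimization is determined, up to an arbitrarily small loss in the exponent, for functions that have an $L$-Lipschitz gradient and are strongly quasiconvex with modulus $\mu$. Let $\kappa=L/\mu$. Given $L$, $\mu$ and a bound $R$ on the initial distance to the solution, an algorithm of conjugate gradient type reaches distance $\epsilon R$ with $O(\kappa^{2/3}\ln(1/\epsilon))$ gradients. Its line search uses only function values. Conversely, for each $\delta>0$, every deterministic method needs $\Omega(\kappa^{2/3-\delta}\ln(1/\epsilon))$ queries when $\kappa$ is large, $\epsilon\le1/20$ and the dimension is at least $4\kappa^{2/3}$. This holds even if each query performs an exact line search and reveals the function near the point found.

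**Key words:** *unconstrained optimization, conjugate gradient method, strong quasiconvexity, line search, oracle complexity*

**Mathematics Subject Classification:** *90C26, 90C30, 90C60*

## 1 Introduction

Conjugate gradient methods are used because they are cheap and often much faster than steepest descent. On a strongly convex quadratic with condition number $\kappa$, the number of iterations falls from order $\kappa$ to order $\sqrt\kappa$. The latter order is optimal for smooth strongly convex functions [12, 13]. A safeguarded conjugate gradient method attains it [10], although the classical formulas can behave much worse [3].

Much effort has gone into removing uniform convexity from the theory. Deng, Lv and Wan [4] combined a three-term direction of Dai-Liao type [2] with an Armijo-type line search, and obtained $\liminf\|g_k\|=0$ without convexity. Such a theorem does not say how much of the gain in speed survives, or whether a more accurate line search would preserve more of it.

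We study these questions for the strongly quasiconvex functions of Polyak [15]. This class is suggested by the projected secant used in [4, 5], which measures the curvature of level surfaces. Linear convergence on this class is known for the gradient, heavy ball and Nesterov-type methods [7, 11]. However, we know of no published upper bound below order $\kappa$, and of no published lower bound above order $\sqrt\kappa$. In neighboring classes, square-root acceleration survives under strong star-convexity, up to a logarithm [9]. No acceleration is possible under the Polyak-Łojasiewicz inequality alone [17].

We prove that, for deterministic methods in high dimension, the optimal exponent of $\kappa$ is $2/3$. The main result is the lower bound, Theorem 4.5. It allows unlimited memory and exact minimization over lines or over subspaces of any fixed dimension. The matching exponent is attained in Theorem 3.5 with $O(n)$ storage and a bisection on function values.

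Section 2 introduces the problem class and the search direction. Section 3 states and analyzes the algorithm. The lower bound is proved in Section 4, and Section 5 concludes.

## 2 Design of a Conjugate Gradient Type Method

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{2.1}$$

and write $g$ for the gradient of $f$ and $\|\cdot\|$ for the Euclidean norm. With $y_k=g_{k+1}-g_k$, the Dai-Liao conjugate parameter has the denominator $d_k^Ty_k$, which is positive for strongly convex $f$. In [4, 5], the denominator is built instead from

$$d_k^T\overline{y_k},\qquad \overline{y_k}=\Big(I-\frac{g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2}\Big)y_k .$$

Only components tangent to the level surface enter this quantity. It is therefore natural to impose a lower curvature bound on the level sets only.

Let $0<\mu\le L$ and $\kappa=L/\mu$. Denote by $\mathcal Q(L,\mu)$ the class of differentiable functions such that, for all $x,x'\in\mathbb R^n$,

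$$\|g(x')-g(x)\|\le L\|x'-x\|, \tag{2.2}$$

$$f(x')\le f(x)\ \Longrightarrow\ g(x)^T(x'-x)\le-\frac\mu2\|x'-x\|^2. \tag{2.3}$$

Condition (2.3) is equivalent to Polyak's strong quasiconvexity, up to a factor of at most two in the modulus [16]. It makes the level sets convex and compact. On every affine subspace, $f$ then has exactly one stationary point, which is its minimizer there.

Let $x^*$ solve (2.1), and let $f^*=f(x^*)$. Then

$$g(x)^T(x-x^*)\ge\frac\mu2\|x-x^*\|^2, \tag{2.4}$$

$$g(x)^T(x-x^*)\ge\|g(x)\|\sqrt{2(f(x)-f^*)/L}. \tag{2.5}$$

To see (2.5), apply (2.3) to $x'=x^*+\sqrt{2(f(x)-f^*)/L}\;g(x)/\|g(x)\|$, which satisfies $f(x')\le f(x)$ by (2.2).

Our method uses these inequalities in turn. By (2.5), normalized gradient steps make $f-f^*$ small, as in Nesterov's argument [13, Section 3.2]. The gradients in a subsequent monotone phase then have a small sum of squares, so they can be given a large weight $M$ in the recurrence

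$$\begin{aligned}
&p_k=x_k+\alpha_kd_k,\qquad g_k=g(p_k),\qquad x_{k+1}=p_k-\frac1Lg_k,\\
&d_{k+1}=-\frac{M-1}{L}\,g_k+(1-\alpha_k)d_k.
\end{aligned} \tag{2.6}$$

The direction has the conjugate gradient form, although it does not reduce to the linear conjugate gradient method on quadratics. The coupling of a line search with a gradient step is taken from [14], and a related bisection is used in [9].

## 3 Development of the Algorithm and its Complexity

### 3.1 Development of the algorithm

Given $x$, $d$ and $\zeta>0$, the step size is chosen as follows. If $f(x+d)\le f(x)$, take $\alpha=1$. Otherwise, bisect $[l,u]=[0,1]$, maintaining

$$f(x+ld)\le f(x)<f(x+ud),$$

until $(u-l)L\|d\|^2\le\zeta$, and take $\alpha=l$.

**Algorithm 3.1.**

**Step 1.** Take $c_0$ and $R$ with $\|c_0-x^*\|\le R$. Set $M=\lceil\kappa^{1/3}\rceil$ and $i=0$.

**Step 2.** Set $R_i=2^{-i}R$ and $w_0=c_i$. For $0\le j<M^2$, compute
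$$w_{j+1}=w_j-\frac{R_i}{M}\frac{g(w_j)}{\|g(w_j)\|}.$$

**Step 3.** Let $x_0$ have the least function value among $w_0,\dots,w_{M^2-1}$. Set $d_0=c_i-x_0$ and $\zeta=\mu R_i^2/16$.

**Step 4.** For $0\le k<16M^2$, find $\alpha_k$ by the line search and apply (2.6).

**Step 5.** Let $c_{i+1}$ be the mean of the points $p_k$. Increase $i$ by one and go to Step 2.

The algorithm stops if a gradient vanishes, since $x^*$ has then been found.

### 3.2 Complexity

Throughout this subsection, $f\in\mathcal Q(L,\mu)$.

**Proposition 3.2.** *The step size satisfies $f(x+\alpha d)\le f(x)$ and $(1-\alpha)g(x+\alpha d)^Td\ge-\zeta$.*

*Proof.* The case $\alpha=1$ is clear. Otherwise the derivative of $s\mapsto f(x+sd)$ is positive somewhere in the final interval $(l,u)$. By (2.2), it is at least $-\zeta$ at $l$. □

**Lemma 3.3.** *If $\|c_i-x^*\|\le R_i$, then the gradients in Step 4 satisfy $\sum_k\|g_k\|^2\le L^2R_i^2/M^2$.*

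*Proof.* Put $r=\sqrt{2(f(x_0)-f^*)/L}$. By (2.5),
$$\|w_{j+1}-x^*\|^2\le\|w_j-x^*\|^2-2rR_i/M+R_i^2/M^2 .$$
Summing gives $r\le R_i/M$. By Proposition 3.2 and (2.2), $f(x_{k+1})\le f(x_k)-\|g_k\|^2/(2L)$. Hence $\sum_k\|g_k\|^2\le L^2r^2$. □

**Lemma 3.4.** *If $\|c_i-x^*\|\le R_i$, then $\|c_{i+1}-x^*\|\le R_i/2$.*

*Proof.* Let $v_k=x_k+d_k$. Then $v_0=c_i$, $v_{k+1}=v_k-(M/L)g_k$ and $v_k-p_k=(1-\alpha_k)d_k$. By (2.4) and Proposition 3.2,
$$\|v_{k+1}-x^*\|^2\le\|v_k-x^*\|^2-\frac ML\big(\mu\|p_k-x^*\|^2-2\zeta\big)+\frac{M^2}{L^2}\|g_k\|^2 .$$
Summing and using Lemma 3.3, we obtain
$$\|c_{i+1}-x^*\|^2\le\frac1{16M^2}\sum_k\|p_k-x^*\|^2\le\frac{\kappa R_i^2}{8M^3}+\frac{2\zeta}\mu\le\frac{R_i^2}4 .\qquad\square$$

**Theorem 3.5.** *For $f\in\mathcal Q(L,\mu)$, Algorithm 3.1 satisfies $\|c_i-x^*\|\le2^{-i}R$. Each cycle uses at most $17\lceil\kappa^{1/3}\rceil^2$ gradients and $O(\kappa^{2/3}\ln(2\kappa))$ function values.*

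*Proof.* Only the function values remain to be counted. We have $\|d_0\|\le MR_i$, so (2.6), Lemma 3.3 and the Cauchy-Schwarz inequality give $\|d_k\|\le5MR_i$. A line search therefore makes at most $\lceil\log_2(400\kappa M^2)\rceil$ bisections. □

## 4 Near Optimality of the Algorithm

Fix an integer $D\ge0$. A *query* is an affine subspace $E\subset\mathbb R^n$ of dimension at most $D$. The *answer* is the minimizer of $f$ on $E$, together with the germ of $f$ at that point. Thus $D=0$ covers evaluations of $f$ and of all its existing derivatives, and $D=1$ also covers exact line searches. A *deterministic method* chooses each query as a function of $L,\mu,c_0,R$ and the earlier answers. Its output is counted as a query.

The proof uses a resisting oracle [12] with successively revealed coordinates [1, 13] and smoothing by infimal convolution [6]. Each coordinate must exceed a threshold which rises as the function value falls. To keep $x^*$ close, the thresholds must slow down, and ordinary smoothing can then destroy quasiconvexity. We restore it by letting the thresholds look ahead, which in turn could reveal hidden coordinates. We prevent this by raising the thresholds, at each query, along the normal at that query. Lemma 4.1 shows that these increases accumulate only in the Euclidean norm.

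Fix $\eta\in(0,1/10]$. In this section $t,y,z$ are scalars, and as subscripts they denote partial derivatives. Positive parts of vectors are taken componentwise.

### 4.1 Construction of thresholds

Given $K\ge1$, call a $C^2$ function $P$ on $\mathbb R\times[0,\infty)$ *$b$-admissible* if

$$0\le P_y\le KP_t,\qquad (1+y)\nabla^2P+\operatorname{diag}\big(KP_t,\,(1-b)P_y\big)\succeq0. \tag{4.1}$$

By the chain rule, the second condition says that the Hessian of $P$ in the variables $(t,(1+y)^b)$ is at least $-\operatorname{diag}(KP_t/(1+y),0)$. For $0<b<1$, the admissible functions form a convex cone which contains the constants and $t+y$.

**Lemma 4.1.** *There is $K\ge1$, depending only on $\eta$, with the following property. Let $q\in\{1,2\}$, $b=1-1/q+\eta$, $h>0$ and $0\le t_1<\dots<t_N$. To each $a\in\mathbb R^N_+$ one can assign a nonnegative $b$-admissible function $P=P[a]$, jointly continuous in $(a,t,y)$, such that:*

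*(a) $P[0]=0$. Replacing $a_k,\dots,a_N$ by zeros does not increase $P$, and does not change it where $t+y\le t_k$.*

*(b) $P_y\ge a_k(1+y)^{-1/q}$ whenever $h-y<t-t_k\le\max\{1,y\}$.*

*(c) $P_t\le K\|a\|_1$ everywhere, and $P(t,0)\le K\|a\|_q\,t^{1-1/q+3\eta}$ for $t\ge1$.*

*Proof.* Put $\theta=b+\eta$. We shall choose $W\ge2$ depending only on $\eta$, and then $Q\ge3$ with $Q^\eta\ge W$. Constants $C$ depend only on $\eta$ and not on $W$ or $Q$. Constants $C_Q$ may depend on all three.

*Step 1: a building block.* Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. Define
$$\omega(s)=\int_0^s(Q^{-1}+|u|)^{\theta-1}du,\qquad B=\omega(2)+\omega(3)\le5/\theta,$$
$$\Theta(\tau,y)=\psi\,\big(\omega(\tau)+\omega(y)\big)_++(1-\psi)B\chi(-\tau/y),\qquad\psi=\chi(\tau-2)\chi(y-1),$$
where $\chi(-\tau/y)$ is read as $1$ at $y=0$.

The function $\Theta$ is nonnegative, vanishes for $\tau+y\le0$, and equals $B$ for $\tau\ge3$. It is nondecreasing in $\tau$ by the choice of $B$. On $\{\tau+y>0\}$ it is $C^1$, and it is $C^2$ there except at $\tau=0$. On this set we have the following.

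(i) If $y\le1$, then $\Theta_y=\chi(\tau-2)(Q^{-1}+y)^{\theta-1}$. If also $\tau\le2$, then $\Theta_\tau\ge1/3$.

(ii) If $y\ge1$, then $y|\Theta_y|+y^2|\Theta_{yy}|\le C$.

(iii) $(1+y)\|\nabla\Theta\|+(1+y)^2\|\nabla^2\Theta\|\le C_Q$.

Indeed, $\Theta=B\chi(-\tau/y)$ for $y\ge2$. For $1\le y\le2$, the derivatives in (ii) involve only $\omega(\tau)$ with $|\tau|\le3$ and $\omega,\omega',\omega''$ at $y$. These are bounded independently of $Q$.

*Step 2: summing over scales.* For $j\ge0$, let $S_j=Q^{j+1}$ and divide the line into *blocks* $[mS_j,(m+1)S_j)$, $m\in\mathbb Z$. Let $\beta_{kj}\in[0,a_k]$ be the increase of the $\ell_q$ norm when $a_k$ is appended to the earlier entries whose times lie in the same block as $t_k$. Set
$$\tilde P(t,y)=\sum_{j\ge0}W^jS_j^\theta\sum_k\beta_{kj}\,\Theta\Big(\frac{t-t_k}{S_j},\frac y{S_j}\Big).$$
Since $W^j\le S_j^\eta$ and $\theta+\eta<1$, (iii) shows that this series and its piecewise derivatives converge locally uniformly. It also gives $\tilde P_t\le C_Q\|a\|_1$. Property (a) and the continuity in $a$ are clear.

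For $t\ge1$, the interval $[0,t]$ meets at most $1+t/S_j$ blocks. Hölder's inequality and two geometric sums, split at $S_j=t$, give
$$\tilde P(t,0)\le C_Q\|a\|_q\sum_jS_j^{\theta+\eta}\Big(1+\frac t{S_j}\Big)^{1-1/q}\min\Big\{1,\frac t{S_j}\Big\}\le C_Q\|a\|_q\,t^{1-1/q+3\eta}.$$

*Step 3: admissibility.* Fix $(t,y)$ off the lines $t+y=t_k$ and $t=t_k$. Define
$$A_j=\big\|(a_k)_{t_k\in[t-S_j,\,t+y)}\big\|_q,\qquad
m_j=\sum_{t_k\in[t-2S_j,\,t+y)}\beta_{kj},\qquad
\bar m_j=\sum_{t_k\in[t-3S_j,\,t+y)}\beta_{kj}.$$
Only the terms counted in $\bar m_j$ have nonzero derivatives at scale $j$. We claim that
$$m_j\ge A_j,\qquad \bar m_j\le(5+y/S_j)^{1-1/q}A_i\quad(i>j). \tag{4.2}$$
For the first inequality, extend the interval defining $A_j$ to the left end of its first block, and telescope in each block. For the second, consecutive increments in one block sum to at most the $\ell_q$ norm of the corresponding entries. At most $5+y/S_j$ blocks occur and $3S_j\le S_i$, so Hölder's inequality applies.

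Let $\ell$ be the least $j\ge0$ with $y\le S_j$. Then $Q^\ell+y\le2(1+y)$, and hence
$$G:=\sum_{j\ge\ell}W^j(Q^j+y)^{\theta-1}m_j\ \ge\ \tfrac12W^\ell(1+y)^{\theta-1}A_\ell . \tag{4.3}$$

Consider the scales $j\ge\ell$. By (i), they contribute at least $G$ to $\tilde P_y$ and at least $G/(3Q)$ to $\tilde P_t$. Since $Q^j\ge1$ and $\theta-b=\eta$, they contribute at least $\eta G$ to $(1+y)\tilde P_{yy}+(1-b)\tilde P_y$. By (iii) and (4.2), their contribution to $|\tilde P_y|+(1+y)\|\nabla^2\tilde P\|$ is at most
$$C_Q\sum_{j\ge\ell}W^jS_j^{\theta-1}\bar m_j\le C_Q\sum_{j\ge\ell}W^jS_j^{\theta-1}m_{j+1}\le C_QG .$$

For the scales $j<\ell$ we have $y>S_j$. By (ii), (4.2) and $\theta\ge1-1/q$, their contribution to $|\tilde P_y|+(1+y)|\tilde P_{yy}|$ is at most
$$C\sum_{j<\ell}\frac{W^jS_j^\theta}{y}\Big(\frac y{S_j}\Big)^{1-1/q}A_\ell\le C\sum_{j<\ell}W^jy^{\theta-1}A_\ell\le\frac{CG}{W-1}.$$
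Choose $W$ so that this is at most $\eta G/2$. The same computation with (iii) bounds their contribution to $(1+y)\|\nabla^2\tilde P\|$ by $C_QG$. Their contribution to $\tilde P_t$ is nonnegative.

Altogether,
$$\frac G2\le\tilde P_y\le C_QG,\qquad \tilde P_t\ge\frac G{3Q},$$
$$(1+y)\tilde P_{yy}+(1-b)\tilde P_y\ge\frac{\eta G}2,\qquad(1+y)\|\nabla^2\tilde P\|\le C_QG .$$
These inequalities imply (4.1) for large $K$. If $-y<t-t_k\le\max\{1,y\}$, then $A_\ell\ge a_k$, and (4.3) gives $4\tilde P_y\ge a_k(1+y)^{-1/q}$.

*Step 4: smoothing.* Let $P(t,y)=4\int\tilde P(t-s,y)\varphi(s)\,ds$, where $\varphi$ is a smooth probability density supported in $[0,h]$. The gradient of $\tilde P$ jumps only across the lines $t+y=t_k$, by nonnegative multiples of $(1,1)^T$ that are continuous in $y$. By Leibniz's rule, $P$ is $C^2$. Its Hessian is the average of the piecewise Hessian of $4\tilde P$ plus a nonnegative multiple of $(1,1)^T(1,1)$. Thus (4.1) is preserved, and (a)–(c) follow after enlarging $K$. □

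### 4.2 From thresholds to a smooth function

Let $I$ be a finite index set. For $i\in I$, let $\pi_i(t,y,z)=U_i(t,y)+V_i(t,z)$, where $U_i$ is $(\frac12+\eta)$-admissible and $V_i$ is $\eta$-admissible. Assume that both first derivatives of $U_i$ are at least some constant $v_i>0$. Put
$$\Lambda=4K^3\eta^{-4},\qquad r(y,z)=(1+y)^{1/2-\eta^2}(1+z)^{\eta^2}-1,$$
and define, for $\xi\in\mathbb R^I$,
$$F(\xi)=\min_{t\in\mathbb R,\ 0\le z\le y}\Big\{-t+\frac\Lambda2\Big(\big\|(\pi(t,y,z)-\xi)_+\big\|-r(y,z)\Big)_+^2\Big\}. \tag{4.4}$$

**Lemma 4.2.** *Problem (4.4) has a unique minimizer $(t,y,z)$. At this point $e=(\pi-\xi)_+$ is nonzero. With $w=e/\|e\|$ and $\gamma=\Lambda(\|e\|-r)$, the pair $(y,z)$ minimizes $w^T\pi(t,\cdot,\cdot)-r$, and*
$$\nabla F(\xi)=-\gamma w,\qquad\gamma\,w^T\pi_t=1,\qquad\|e\|\le2\sqrt{1+y}. \tag{4.5}$$
*Moreover, $\nabla F$ is $\Lambda$-Lipschitz and $\exp(2KF)$ is convex.*

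*Proof.* We use twice the following fact. A continuous function $\phi$ on $\mathbb R$ is convex if at each $s$ there is $l$ with $\phi(s')\ge\phi(s)+l(s'-s)-o((s'-s)^2)$. Indeed, after adding any strictly convex quadratic, such a function has no local maximum.

*Step 1: one direction.* Fix a unit vector $w\ge0$, and let
$$c(t)=\min_{0\le z\le y}\{w^T\pi(t,y,z)-r(y,z)\}.$$
The minimum exists because $\pi$ grows at least linearly in $y$, whereas $r\le\sqrt{1+y}$.

Use the variables $\lambda_1=(1+y)^{1/2+\eta}$ and $\lambda_2=(1+z)^\eta$. The feasible set $1\le\lambda_2\le\lambda_1^{2\eta/(1+2\eta)}$ is convex. The function $r+1$ is a monomial with positive exponents whose sum is less than $(1+2\eta)^{-1}+\eta<1$, so it is strictly concave. By (4.1) and $z\le y$, the Hessian of $w^T\pi$ in $(t,\lambda_1,\lambda_2)$ is at least
$$-\operatorname{diag}\big(Kw^T\pi_t/(1+z),\,0,\,0\big).$$
Hence the minimizer is unique and continuous in $t$. So $c$ is a $C^1$ increasing bijection of $\mathbb R$, with $c'(t)=w^T\pi_t$. Write this derivative as $1/\gamma$.

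Increasing $y$ and $z$ at the same rate is feasible. Therefore
$$K/\gamma\ge w^T(\pi_y+\pi_z)\ge r_y+r_z\ge\eta^2(1+z)^{-1/2}. \tag{4.6}$$
Apply Taylor's formula on the segment joining the minimizers for $t$ and $t'$ in the new variables, and use first-order optimality at $t$. As $t'\to t$, this gives
$$c(t')\ge c(t)+\frac{t'-t}\gamma-\Big(\frac K{2\gamma(1+z)}+o(1)\Big)(t'-t)^2 .$$
For the decreasing function $\phi=-c^{-1}$ and $s=c(t)$, it follows that
$$\phi(s')\ge\phi(s)-\gamma(s'-s)-\frac\beta2(s'-s)^2, \tag{4.7}$$
with $\beta=K\gamma^2/(1+z)+o(1)$ as $s'\to s$. By (4.6), $K\gamma^2/(1+z)\le\Lambda/4$. So $\phi(s)+\Lambda s^2/8$ is convex, and (4.7) also holds for all $s'$ with $\beta=\Lambda/4$.

*Step 2: all directions.* The objective in (4.4) is $C^1$ and at least $-t$. By the growth of $\pi$ in $t$ and $y$, it has compact level sets. Take any minimizer, and define $e,w,\gamma$ as in the statement. Stationarity in $t$ gives $\|e\|>r$ and $\gamma w^T\pi_t=1$.

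The first-order conditions in $(y,z)$ are those of Step 1 for this $w$. Hence $(y,z)$ attains $c(t)$, and
$$s=c(t)=w^T\xi+\gamma/\Lambda,\qquad F(\xi)=\phi(s)+\gamma^2/(2\Lambda).$$
By (4.6), $\|e\|=r+\gamma/\Lambda\le2\sqrt{1+y}$.

Let $t',\gamma'$ belong to a minimizer for another point $\xi'$. Since $\|(\pi-\xi')_+\|\ge w^T(\pi-\xi')$, we have $c(t')\le w^T\xi'+\gamma'/\Lambda$. Put $u=w^T(\xi'-\xi)$ and $\Delta=(\gamma'-\gamma)/\Lambda$. Then $-t'\ge\phi(s+u+\Delta)$. Whenever (4.7) holds with $\beta\le\Lambda/2$, we obtain
$$F(\xi')-F(\xi)\ge-\gamma u-\frac\beta2(u+\Delta)^2+\frac\Lambda2\Delta^2\ge-\gamma u-\beta u^2. \tag{4.8}$$

For fixed $(t,y,z)$, the penalty in (4.4) is $\Lambda/2$ times the squared distance from $\xi$ to a convex set. Thus
$$F(\xi')-F(\xi)\le-\gamma u+\frac\Lambda2\|\xi'-\xi\|^2 .$$
Together with (4.8) for $\beta=\Lambda/4$, this shows that $\nabla F(\xi)=-\gamma w$, and that the linearization error is at most $\frac\Lambda2\|\xi'-\xi\|^2$ in absolute value. The latter property is equivalent to a $\Lambda$-Lipschitz gradient [8, Property 1].

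Now $\nabla F(\xi)$ determines $\gamma$ and $w$, the value $F(\xi)$ determines $t$, and Step 1 determines $(y,z)$. This proves uniqueness.

Finally, $u+\Delta\to0$ as $\xi'\to\xi$. The local form of (4.7) then turns (4.8) into
$$F(\xi')-F(\xi)\ge-\gamma u-(K\gamma^2+o(1))u^2 .$$
So $\exp(2KF(\xi'))\ge\exp(2KF(\xi))\,(1-2K\gamma u-o(u^2))$, and $\exp(2KF)$ is convex on every line. □

### 4.3 The hard functions

Let $H$ be an integer, sufficiently large in terms of $\eta$, and set
$$N=H^2,\qquad\rho=H^{3/2+4\eta},\qquad\nu=\frac1{200K\rho^2},\qquad\sigma=\frac1{100H\rho},$$
$$s_i=\frac iH,\qquad t_k=s_k+\frac1{2H},\qquad h=H^{-3}.$$
The free data are orthonormal vectors $u_1,\dots,u_{N+1}\in\mathbb R^n$ and a nonnegative matrix $(a_{ki})$, with $1\le k\le N$ and $0\le i\le N+1$, whose rows have norm at most one.

Let $P_i$ be given by Lemma 4.1 with $q=2$, the times $t_k$ and the $i$th column of this matrix. For $1\le i\le N$, let $V_i$ be given by Lemma 4.1 with $q=1$, the single time $s_i$ and the single weight $\sqrt H$. Put $V_0=V_{N+1}=0$. By (4.1) and Lemma 4.1(b),
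$$\partial_tV_i(t,0)\ge\sqrt H/K\qquad(h<t-s_i\le1,\ 1\le i\le N). \tag{4.9}$$

With $v_i=1/H$ for $i\le N$ and $v_{N+1}=\rho/(3H)$, define
$$\pi_i=v_i(t+y-s_i)+P_i(t,y)+V_i(t,z),\qquad0\le i\le N+1.$$
Since $\sum a_{ki}^2\le N$, Lemma 4.1(c) gives
$$\|\pi(3H,0,0)\|\le\tfrac23\rho+O(H^{3/2+3\eta})\le\rho .$$
Thus $x^\circ=\sum_{i=1}^{N+1}\pi_i(3H,0,0)\,u_i$ satisfies
$$\|x^\circ\|\le\rho,\qquad u_{N+1}^Tx^\circ\ge\rho/2. \tag{4.10}$$

Add one more threshold $\pi_{N+2}=t+y-2H$, and define the concave functions
$$\xi_0(x)=4\rho-2\sqrt{\rho^2+\|x\|^2},\qquad\xi_i(x)=u_i^Tx\quad(1\le i\le N+1),$$
$$\xi_{N+2}(x)=\nu x^Tx^\circ-2H\sigma\sqrt{\sigma^2\rho^2+\|x-x^\circ\|^2}.$$
Note that $|\xi_{N+2}(x)|\le1+\|x\|/\rho$. Let $f^-$ and $f^+$ be the function
$$F(\xi(x))+\frac\nu2\|x\|^2$$
for $I=\{0,\dots,N+1\}$ and $I=\{0,\dots,N+2\}$, respectively. Finally, put $f_\infty(x)=2H\sqrt{\rho^2+\|x\|^2}+\frac\nu2\|x\|^2$.

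**Lemma 4.3.** *For every choice of the free data, the following hold.*

*(a) If $\|x\|\ge5\rho$, then $f^\pm(x)=f_\infty(x)+C_0$, where $C_0$ depends only on $H$ and $\eta$. The minimizer in (4.4) then satisfies $t+y\le-H\|x\|$.*

*(b) On $\|x-x^\circ\|\le1/4$, the function $f^+(x)-\sigma^2f_\infty((x-x^\circ)/\sigma)$ is constant.*

*(c) $f^\pm\in\mathcal Q(7\Lambda,\nu/2)$.*

*Proof.* (a) Keep only the index $0$ in (4.4), with the threshold $(t+y)/H$. This does not increase the objective. By translation in $t$, the new optimal value is $-H\xi_0$ plus a constant. By Lemma 4.2, its minimizer has $z=y$, $\sqrt{1+y}=H/2$ and
$$(t+y)/H\le\xi_0(x)+H\le-\|x\| .$$
At this point all $P_i$ and $V_i$ vanish, and $\pi_i\le\xi_i(x)$ for $i\ge1$. So the point also solves the full problem, with the same value.

(b) Keep only the index $N+2$. The minimizer has $y=z=0$ and $t=2H+\xi_{N+2}+1/\Lambda\le5H/2$, and the value is $-\xi_{N+2}$ plus a constant. For the other indices,
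$$\pi_i(t,0,0)\le\pi_i(3H,0,0)-\tfrac12\le\xi_i(x),$$
where we use $\xi_0(x^\circ)\ge\rho$ for $i=0$. So the full problem has the same value, which gives (b).

(c) The Jacobian of $\xi$ has squared norm at most $6$. By (4.5), $|\partial_0F|\le H$ and $|\partial_{N+2}F|\le1$. The Hessians of $\xi_0$ and $\xi_{N+2}$ have norms at most $2/\rho$ and $2H/\rho$. So the gradient of $f=f^\pm$ has Lipschitz constant at most $6\Lambda+4H/\rho+\nu\le7\Lambda$.

Let $\tilde F=F\circ\xi$. Since $F$ is nonincreasing in each coordinate and $\xi$ is concave, $\exp(2K\tilde F)$ is convex. Take $x,x'$ in the ball $\mathcal B=\{\|x\|\le5\rho\}$ with $f(x')\le f(x)$. Put $d=x'-x$ and $\Delta=\frac\nu2(\|x\|^2-\|x'\|^2)$. Then $\tilde F(x')-\tilde F(x)\le\Delta$, $|\Delta|\le5\nu\rho\|d\|$ and $2K|\Delta|\le1$. Therefore
$$g(x)^Td\le\frac{\exp(2K\Delta)-1}{2K}-\Delta-\frac\nu2\|d\|^2\le2K\Delta^2-\frac\nu2\|d\|^2\le-\frac\nu4\|d\|^2 .$$

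In particular, the maximum of $f$ on $\mathcal B$ is not attained at an interior point. By (a), $\mathcal B$ is thus a level set of $f$, and (2.3) holds for all $x\in\mathcal B$. If $x\notin\mathcal B$, then $f(x')\le f(x)$ implies $\|x'\|\le\|x\|$, so that $x^Td\le-\frac12\|d\|^2$. Here $g(x)=\lambda x$ with $\lambda\ge\nu$, which gives (2.3) again. □

### 4.4 The lower bound

**Lemma 4.4.** *Let $n\ge(D+2)N+1$. For every deterministic method, the free data can be chosen so that its first $N$ queries on $f^+$ lie in $u_{N+1}^\perp$.*

*Proof.* We first work with $f^-$. Before the $k$th query, the vectors $u_1,\dots,u_{k-1}$ and the first $k-1$ rows of the matrix are fixed, and $a_{ji}=0$ for $j<k$, $i>j$. The remaining rows are provisionally zero.

When the query $E_k$ arrives, choose orthonormal $u_k,\dots,u_{N+1}$, orthogonal to $u_1,\dots,u_{k-1}$ and to all points of $E_1,\dots,E_k$. Only $u_k$ is fixed permanently. On $E_k$ we have $\xi_i=0$ for $k\le i\le N+1$.

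For a trial $k$th row $a$ in $\Sigma=\{a\ge0:\|a\|\le1\}$, let $x(a)$ minimize $f^-$ on $E_k$. Let $w(a)\in\Sigma$ be the unit vector of Lemma 4.2 at $\xi(x(a))$. Both minimization problems have jointly continuous objectives and unique, locally uniformly bounded solutions. So $w(a)$ is continuous. By Brouwer's theorem there is $a$ with $a=w(a)$, and we fix it as the $k$th row. Write $x_k=x(a)$, and let $t,y,z,e,w,\gamma$ be the corresponding quantities.

We claim that
$$t+y\le t_k+h. \tag{4.11}$$
Suppose not, and put $\tau=t-s_k$. There are three cases.

*Case 1: $\tau>\max\{1,y\}$.* By (4.5), $\|e\|^2\le8\tau$. If $s_k+\tau/2\le s_{N+1}$, then at least $\tau H/2$ indices $i\in[k,N]$ satisfy $t-s_i\ge1/2$. Each has $e_i\ge1$ by (4.9), so $\|e\|^2\ge\tau H/2$. Otherwise $e_{N+1}\ge v_{N+1}\tau/2$. Both are impossible for large $H$.

*Case 2: $\tau\le\max\{1,y\}$ and $y>0$.* By Lemma 4.1(b) and $a=w$,
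$$w^T\pi_y\ge(1+y)^{-1/2}\,w^Ta=(1+y)^{-1/2}.$$
On the other hand, $r_y\le\frac12(1+y)^{-1/2}$, and $r_y+r_z=\frac12(1+y)^{-1/2}$ when $z=y$. Since $\pi_z\ge0$, decreasing $y$, together with $z$ if $z=y$, lowers $w^T\pi-r$. This contradicts Lemma 4.2.

*Case 3: $\tau\le1$ and $y=0$.* Then $z=r=0$, $\gamma w=\Lambda e$ and $\tau>1/(2H)$. By (4.9), $e_k\ge1/(4K\sqrt H)$ and $\partial_t\pi_k\ge\sqrt H/K$. Thus $\gamma w^T\pi_t\ge\Lambda/(4K^2)>1$, contrary to (4.5).

This proves (4.11). For $i>k$, the only possibly nonzero entry of column $i$ is $a_{ki}$. So Lemma 4.1(a), (c) give
$$\pi_i(t,y,z)\le-\frac1H\Big(\frac1{2H}-h\Big)+Kh<0=\xi_i(x_k).$$
Hence $a_{ki}=w_i=0$, as the induction requires.

By continuity of the minimizer, the inequalities $\pi_i<\xi_i$ for $i>k$ and $t+y<s_{k+1}$ persist near $\xi(x_k)$. Thus $F$ is locally independent of $\xi_i$ for $i>k$, and later choices of $u_i$ do not affect $f^-$ near $x_k$. By Lemma 4.1(a), later rows do not change the objective in (4.4) where $t+y<s_{k+1}$, and do not decrease it elsewhere. So the final $f^-$ has the same germ at $x_k$. In particular, $x_k$ remains stationary on $E_k$, and the $k$th answer is correct.

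It remains to add the index $N+2$. At the minimizer belonging to $x_k$ we have $\pi_{N+2}<\xi_{N+2}(x_k)$. This follows from (4.11) if $\|x_k\|\le5\rho$, and from Lemma 4.3(a) otherwise. So $f^+=f^-$ near each $x_k$, and all $N$ answers are correct for $f^+$. □

We now repeat the construction on smaller and smaller balls to obtain the main result.

**Theorem 4.5.** *For every $\delta>0$ there are $c_\delta>0$ and $\kappa_\delta$ such that the following holds. Let*
$$\kappa=L/\mu\ge\kappa_\delta,\qquad n\ge(D+3)\kappa^{2/3},\qquad0<\epsilon\le1/20,$$
*and let $c_0\in\mathbb R^n$ and $R>0$. For every deterministic method with queries of dimension at most $D$, there is $f\in\mathcal Q(L,\mu)$ with $\|c_0-x^*\|\le R$ such that none of the first*
$$\big\lfloor c_\delta\,\kappa^{2/3-\delta}\ln(1/\epsilon)\big\rfloor$$
*queries contains a point within distance $\epsilon R$ of $x^*$.*

*Proof.* Choose $\eta$ with $2/(3+8\eta)>2/3-\delta$. Let $H$ be the largest integer with $2800K\Lambda H^{3+8\eta}\le\kappa$. Then $7\Lambda/(\nu/2)\le\kappa$ and $N\le\kappa^{2/3}$, so Lemma 4.4 applies.

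We show by induction on $m\ge1$ that every method has a function $f\in\mathcal Q(7\Lambda,\nu/2)$ with two properties. It equals $f_\infty+C_0$ for $\|x\|\ge5\rho$, and the first $mN$ queries stay at distance at least $\sigma^{m-1}\rho/2$ from its minimizer.

For $m=1$, take $f^+$ from Lemma 4.4. Its minimizer is $x^\circ$ by Lemma 4.3, and (4.10) gives the distance.

For the step from $m$ to $m+1$, construct this $f^+$ first. Let $f_1\in\mathcal Q(7\Lambda,\nu/2)$ be any function equal to $f_\infty+C_0$ for $\|x\|\ge5\rho$. By Lemma 4.3(b), there is a constant $C_1$, independent of $f_1$, such that
$$\hat f(x)=\sigma^2f_1\big((x-x^\circ)/\sigma\big)+C_1$$
agrees with $f^+$ for $5\sigma\rho\le\|x-x^\circ\|\le1/4$. Let $f=\hat f$ on $\mathcal B_0=\{\|x-x^\circ\|\le1/8\}$, and $f=f^+$ elsewhere.

The gradient of $f$ is $7\Lambda$-Lipschitz. The ball $\mathcal B_0$ is a level set of both $\hat f$ and $f^+$, at the same level. So (2.3) for $f$ follows from that for $\hat f$ when $x\in\mathcal B_0$, and from that for $f^+$ otherwise.

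The first $N$ queries miss $\mathcal B_0$, so their answers are unchanged. Each later query to $f$ can be simulated by the same query to $\hat f$. If the point returned lies in $\mathcal B_0$, the answer is also correct for $f$. If not, the query misses $\mathcal B_0$ and is answered from the known function $f^+$. The rest of the run is therefore a deterministic method for $f_1$.

Choose $f_1$ by the induction hypothesis for that method. The next $mN$ queries then stay at distance at least $\sigma^m\rho/2$ from the minimizer of $f$. So do the first $N$, by (4.10). This completes the induction.

Finally, replace $f$ by
$$x\mapsto\frac L{7\Lambda}\Big(\frac R{5\rho}\Big)^2f\Big(\frac{5\rho}R(x-c_0)\Big).$$
This function belongs to $\mathcal Q(L,\mu)$ and has its minimizer within $R$ of $c_0$. The distance bound becomes $\sigma^{m-1}R/10$. The largest $m$ with $\sigma^{m-1}>10\epsilon$ satisfies
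$$m\ge\frac{\ln(1/\epsilon)}{5\ln(1/\sigma)}.$$
Since $\ln(1/\sigma)=O(\ln\kappa)$ and $N$ is of order $\kappa^{2/(3+8\eta)}$, the result follows. □

## 5 Conclusions

In sufficiently high dimension, the number of gradient evaluations that a deterministic method needs on $\mathcal Q(L,\mu)$, with one line search per gradient allowed, is $\kappa^{2/3+o(1)}\ln(1/\epsilon)$ in the following sense. Algorithm 3.1 attains this order with a bisection on function values, even if every function value is counted as a query. By Theorem 4.5, no deterministic method improves the exponent, even if an exact line search is counted as a single query.

Replacing strong convexity by strong quasiconvexity therefore preserves part of the acceleration, but not all of it. No deterministic choice of conjugate parameter, third term or restart rule can recover the exponent $1/2$.

The hard function is adapted to the queries, so the lower bound makes no claim about randomized methods. We have also not removed the factor $\kappa^{\delta}$ between the two bounds, or the need to know $L$, $\mu$ and $R$ in Algorithm 3.1.
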